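\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\pen}{\operatorname{pen}}

\title{Multivariate Warped Wavelets\\ and the Cost of an Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the regression model $Y=f(X)+\varepsilon$, where $X\in[0,1]^d$ has an arbitrary unknown distribution $G$. Warped wavelet methods write $f=g\circ W_G$, where $W_G$ makes the design uniform, and exploit the smoothness of $g$. For $d=1$ one takes the distribution function as $W_G$. For $d>1$ there are many choices, and we determine the best that any of them can achieve. Given $N$ design points, $n$ of them with a response, and $g$ of H\"older smoothness $s$, the minimax squared $L^2(G)$ risk, minimized over \emph{all} rules $G\mapsto W_G$, has exact order
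\[
n^{-2s/(2s+d)}+(nN)^{-1/(d+1)}.
\]
In particular, for $N=n$, some warping retains the known--design rate if and only if $s\le d/(d-1)$. The rate is attained adaptively by a tree--structured estimator that orders the data along the Hilbert curve and uses the responses to correct the empirical ranks. For the Rosenblatt and optimal transport warpings the minimax risk does not tend to zero. We also show that no multivariate probability integral transform can be estimated, uniformly in $G$, with $L^2(G)$ error of smaller order than $N^{-1/(2d)}$, and that this order is attained.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62G08; secondary 62G20, 62G30, 05D10.

\noindent\textbf{Keywords:} Regression with random design, warped wavelets, tree approximation, multivariate ranks, minimax lower bounds, Ramsey's theorem.

\section{Introduction}

Wavelet thresholding \cite{DJ} was devised for equispaced data. Irregular designs have since been handled by interpolation \cite{HT}, by transformation \cite{CB}, and by least squares on adaptive partitions \cite{BCDDT,BCDD}, among other means; see also \cite{GKKW}. An especially simple device is the \emph{warped} basis of Kerkyacharian and Picard \cite{KP04}. If $G$ is the continuous distribution function of a scalar design and $\{\psi_{j,k}\}$ is a wavelet basis, then $\{\psi_{j,k}\circ G\}$ is an orthonormal basis of $L^2(G)$. Estimating $f=g\circ G$ in that norm amounts to estimating the \emph{profile} $g$ under a uniform design, however irregular $G$ may be.

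Brutti \cite{Brutti} combined these bases with tree--structured thresholding, for a known design in one dimension. In one dimension the empirical distribution function can replace $G$: Kerkyacharian and Picard \cite{KP07} obtain in this way the usual rate, up to a logarithm, for H\"older profiles of any order $s>1/2$; see also \cite{Chagny}. Both \cite{Brutti} and \cite{KP07} observe that product designs can be treated similarly, and both leave general multivariate designs open.

The first difficulty is that, for $d>1$, no map to the uniform distribution is canonical. One can use the Rosenblatt transform \cite{Ros}, the optimal transport map that underlies current notions of multivariate rank \cite{CGHH,Hallin}, or an ordering along a space--filling curve, as in \cite{GC}. Rates for estimating optimal transport maps are known under regularity assumptions \cite{GS,HR}. Balakrishnan \cite{Bala} gives lower bounds that apply to every transport map from a known law to an unknown one, by a reduction to estimation in Wasserstein distance. Warping goes in the opposite direction, and its purpose is to dispense with assumptions on $G$. These results therefore leave open whether \emph{some} multivariate warping works as well as the univariate one.

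We show that none does, and we find the exact loss. With $n$ observations, every warping has worst--case squared error at least of order $n^{-2/(d+1)}$, even for known linear profiles. For the best warping this is the only loss (Theorem \ref{t:main}). The same argument identifies $N^{-1/(2d)}$ as the best possible rate in a multivariate analogue of the Dvoretzky--Kiefer--Wolfowitz inequality for rank maps (Corollary \ref{c:dkw}).

The lower bound starts by using Ramsey's theorem to find a design on which a given estimator can exploit only an ordering of the sample. This device comes from complexity theory \cite{MSM} and private learning \cite{ALMM}. We then prove that a function which can be learned well from order alone is close to a step function with few steps. A map that fills a cube cannot be. The upper bound combines complexity regularization \cite{Barron} and tree coding \cite{CDDD} with a correction of the empirical ranks learned from the responses. Section \ref{s:main} contains the statements, Section \ref{s:disc} discusses their scope, and Section \ref{s:proofs} contains the proofs.

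\section{Warped Approximations in Several Dimensions}\label{s:main}

We observe independent points $X_1,\dots,X_N$ with law $G$ on $\X=[0,1]^d$, and responses
\[
Y_i=f(X_i)+\varepsilon_i,\qquad 1\le i\le n,
\]
where $n\le N$. Ordinary regression is the case $N=n$. Unless otherwise stated, the errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design, with $\sigma>0$ fixed. Estimators $\fz(x)$ are Borel functions of the data $\mathbf z$ and of $x$, and their risk is
\[
\Risk(\fz;G,f)=\E\|\fz-f\|^2_{L^2(G)} .
\]

Let $\mathcal G$ be the set of absolutely continuous laws on $\X$. A \emph{warping rule} $W$ assigns to every $G\in\mathcal G$ a Borel map $W_G=(W_G^1,\dots,W_G^d):\X\to[0,1]^d$ such that $W_G(X)$ is uniform when $X\sim G$. Nothing is assumed about the dependence on $G$. Composition with $W_G$ turns a wavelet basis of the cube into an orthonormal system in $L^2(G)$, which is complete if $W_G$ is injective outside a $G$--null set.

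Let $\mathcal H^s$ be the ball of radius $M$ in the H\"older space of order $s$ on $[0,1]^d$. Its norm dominates the supremum norm, and order $1$ means Lipschitz. If $G$ is known, the minimax risk for $f=g\circ W_G$, $g\in\mathcal H^s$, has order $n^{-2s/(2s+d)}$ whatever the rule. If $G$ is unknown, it is
\[
\mathcal R_{n,N}(W,s)=\inf_{\fz}\ \sup_{G\in\mathcal G}\ \sup_{g\in\mathcal H^s}\ \Risk(\fz;G,g\circ W_G).
\]

\begin{teo}[The best possible warping]\label{t:main}
For $d\ge1$, $s>0$ and $2\le n\le N$,
\begin{equation}\label{e:rate}
\inf_W\mathcal R_{n,N}(W,s)\asymp n^{-\frac{2s}{2s+d}}+(nN)^{-\frac1{d+1}},
\end{equation}
with constants depending only on $d,s,M,\sigma$. One rule attains this order for all $s,n,N$.
\end{teo}

The theorem has two immediate consequences for $d\ge2$.
\begin{itemize}
\item For $N=n$, the best rate improves with $s$ up to $s=d/(d-1)$ and then stays at $n^{-2/(d+1)}$. In the plane, for example, smoothness beyond order two brings no gain.
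\item For $s>d/(d-1)$, the number of design points that is necessary and sufficient to recover the known--design rate has order $n^{d(2s-1)/(2s+d)}$.
\end{itemize}

\subsection{Lower Bounds for Arbitrary Warping Rules}

The second term of \eqref{e:rate} arises already for the $d$ coordinate functions as profiles. It persists if the warped design is only required to have a bounded density. Let $\mathcal G_\infty$ be the set of laws with a positive $C^\infty$ density on $\X$.

\begin{teo}[Lower bound for every rule]\label{t:lower}
For each $G\in\mathcal G_\infty$, let $W_G:\X\to[0,1]^d$ be a Borel map such that $W_G(X)$ has a density bounded by $B$ when $X\sim G$. Let $N\ge1$ and $0\le n\le N$, and let $\tau\ge1/N$ satisfy $n\tau\le1$. Then any estimators $\fz^1,\dots,\fz^d$ satisfy
\begin{equation}\label{e:lower}
\sup_{G\in\mathcal G_\infty}\ \sum_{k=1}^d\Risk(\fz^k;G,W_G^k)\ \ge\ c\Big(\frac\tau N\Big)^{\frac1{d+1}}-\tau ,
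\end{equation}
where $c>0$ depends only on $d,B,\sigma$.
\end{teo}

The two best known rules are far from this bound. The Rosenblatt rule takes as $W_G^k(x)$ the conditional distribution function of the $k$th coordinate given the preceding ones. The optimal transport rule takes as $W_G$ the gradient of a convex function.

\begin{prop}[Failure of the standard rules]\label{p:fail}
Let $d\ge2$. For either of these rules, and for all $n\le N$,
\[
\inf_{\fz}\sup_{G\in\mathcal G}\Risk(\fz;G,W_G^2)\ge\tfrac1{64}.
\]
\end{prop}

\subsection{Hilbert Warping, Partitions and Approximation Spaces}

Put $a=2^d$. The intervals $[ka^{-j},(k+1)a^{-j}]\subseteq[0,1]$ are the nodes of an $a$--ary tree. We write $\mathcal C(I)$ for the children of a node $I$, $\mathcal P(I)$ for its parent and $|I|$ for its length. The Hilbert curve is a continuous map $H:[0,1]\to[0,1]^d$ such that $I\mapsto Q_I=H(I)$ is a bijection from the nodes of level $j$ to the closed dyadic cubes of side $2^{-j}$ (see \cite{GC,Sagan}; for $d=1$ take the identity). It follows that $H$ preserves Lebesgue measure, is injective outside a null set, and satisfies
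\begin{equation}\label{e:H}
|H(u)-H(u')|\le C_d|u-u'|^{1/d}.
\end{equation}
Let $h(x)=\min H^{-1}(x)$. For a nonatomic $G$, the distribution function $F_G$ of $h(X)$ is continuous. The \emph{Hilbert rule} is
\begin{equation}\label{e:hilbert}
W_G=H\circ F_G\circ h .
\end{equation}
This map makes the design uniform and is injective outside a $G$--null set. It is the identity when $G$ is uniform, and the usual warping when $d=1$.

\begin{cor}[Optimal rate for multivariate ranks]\label{c:dkw}
For $d\ge2$ and estimators $\widehat W$ based on $X_1,\dots,X_N$,
\[
\inf_W\ \inf_{\widehat W}\ \sup_{G\in\mathcal G}\ \E\int|\widehat W-W_G|^2\,dG\asymp N^{-1/d}.
\]
For the Hilbert rule, replacing $F_G$ by the empirical distribution function gives an estimator with $\mathsf P\{\sup_x|\widehat W(x)-W_G(x)|>C_d\eta\}\le2\exp(-2N\eta^{2d})$ for all $\eta>0$.
\end{cor}

We use the approximation spaces of \cite{BCDDT,Brutti}, built here on polynomials. Fix an integer $r\ge1$, and let $D$ be the dimension of the space of polynomials of degree less than $r$ in $d$ variables. Write $\|\cdot\|_I$ for the norm of $L^2(Q_I)$ and $\Pi_I$ for the orthogonal projection onto these polynomials in $L^2(Q_I)$. A \emph{tree} $\T$ is a finite, possibly empty, set of nodes closed under taking parents. Its \emph{leaves} are the children of its nodes that are not themselves in $\T$; the empty tree has the root as its only leaf. The leaves form a partition $\Lambda$ with $\card\Lambda=(a-1)\card\T+1$. Let $\Pi_\Lambda g$ equal $\Pi_Ig$ on $Q_I$ for each $I\in\Lambda$, and put
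\[
\nu_I^2=\sum_{J\in\mathcal C(I)}\|\Pi_Jg-\Pi_Ig\|_J^2 .
\]
Thus $\nu_I$ is the size of the multiwavelet coefficients of $g$ at $Q_I$, or equivalently of the warped multiwavelet coefficients of $f=g\circ W_G$. We have $\|g-\Pi_\Lambda g\|_2^2=\sum_{I\notin\T}\nu_I^2$. Let $\T(g,\lambda)$ be the smallest tree containing all $I$ with $\nu_I\ge\lambda$. We say that $g\in\mathcal B^{s/d}$ if
\[
|g|^p_{\mathcal B^{s/d}}=\sup_{\lambda>0}\lambda^p\card\T(g,\lambda)<\infty,\qquad p=\frac{2d}{2s+d}.
\]

\subsection{A Universal Algorithm Based on Corrected Ranks}

When $d\ge2$ and $N=n$, the error $N^{-1/d}$ of Corollary \ref{c:dkw} is larger than $(nN)^{-1/(d+1)}$. To do better we use the responses. The normalized empirical ranks are off by about $N^{-1/2}$, but over an interval of length $\ell$ this error varies by only about $(\ell/N)^{1/2}$. Learning one offset on each of $K$ equal intervals should therefore reduce the squared warping error to $(NK)^{-1/d}$, at a statistical cost of $K/n$. These two terms balance at $(nN)^{-1/(d+1)}$.

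Set aside $\lfloor n/2\rfloor$ labelled pairs for fitting, and use the other design points for ranking. This changes the sample sizes only by constant factors. In describing and analysing the algorithm we therefore assume that we have $n\ge1$ labelled pairs and an \emph{independent} sample $X_1',\dots,X_N'$ from $G$, with $N\ge n$. Define
\[
R(x)=\card\{i:h(X_i')\le h(x)\}.
\]

Call a tree \emph{admissible} if all its leaves have length at least $1/n$. Its \emph{knots} are the endpoints of its leaves other than $0$ and $1$. For a knot $t$, let $I(t)$ be the smallest node containing $t$ in its interior, let $t^-$ be the left endpoint of $I(t)$, and put $S_t=\sqrt{N|I(t)|}$. A \emph{candidate} $\theta$ consists of:
\begin{itemize}
\item an admissible tree $\T$, with leaves $\Lambda$;
\item for each $I\in\T\cup\Lambda$, a polynomial $P_I$ of degree less than $r$ with $\|P_I\|_I\le M+\sqrt D$, whose coordinates in a fixed $L^2(Q_I)$--orthonormal basis lie in $n^{-1/2}\mathbb Z$;
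\item for each knot $t$, a precision $\alpha_t\in\{1,2,4,\dots\}$ with $\alpha_t\le S_t$, and a cut $c_t\in\alpha_t\mathbb Z\cap[0,N]$.
\end{itemize}
We set $c_0=0$ and $\alpha_0=1$. The cut $c_t$ is a guess at the empirical rank of the true $t$--quantile along the curve.

The candidate defines a function $f_\theta$ as follows. Given $x$, start at the root and move repeatedly to the rightmost child whose left endpoint $t$ satisfies $c_t\le R(x)$. The first child always qualifies. On reaching a leaf $I=[t,t']$, put
\begin{equation}\label{e:uhat}
\hat u=\min\Big\{t',\ t+\frac{R(x)-c_t}N\Big\},
\end{equation}
and let $f_\theta(x)$ be $P_I(H(\hat u))$ truncated to $[-M,M]$. The penalty of the candidate is
\begin{equation}\label{e:pen}
\begin{split}
\pen(\theta)={}&\sum_{I\in\T\cup\Lambda}\Big[1+\log\big(1+n\|P_I-P_{\mathcal P(I)}\|_I^2\big)\Big]\\
&+\sum_{\text{knots }t}\log\frac{S_t+|c_t-c_{t^-}-N(t-t^-)|}{\alpha_t},
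\end{split}
\end{equation}
with $P_{\mathcal P(I)}=0$ at the root. Every term is nonnegative. Each polynomial and each cut is charged only for its departure from what the preceding scale predicts. The estimator is given in Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l}\hline
\textbf{Algorithm:} Warped Trees with Corrected Ranks\\ \hline
\textbf{Require:} the two samples; order $r$; bound $M$; penalty constant $\kappa$\\
\textbf{Output:} an estimator $\fz$ of $f$\\
\textbf{Setup:}\\
\quad 1: Sort $X_1',\dots,X_N'$ along the Hilbert curve and compute $R(X_1),\dots,R(X_n)$\\
\textbf{Generator:}\\
\quad 2: Find a candidate $\hat\theta$ minimizing $\sum_{i\le n}(Y_i-f_\theta(X_i))^2+\kappa\pen(\theta)$\\
\quad 3: \textbf{Return} $\fz=f_{\hat\theta}$\\ \hline
\end{tabular}
\caption{Joint selection of the tree, the polynomials and the rank corrections.}\label{tab}
\end{table}

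Step 2 can be carried out by dynamic programming from the leaves upwards. The best choice below a node depends only on the node, its polynomial, the cut at its left endpoint, and the interval of ranks that reach it. For fixed $d,r,M$, the numbers of such states and of transitions between them are polynomial in $N$.

\begin{teo}[Adaptive optimality of the Hilbert rule]\label{t:upper}
Let $G$ be any nonatomic law and let $f=g\circ W_G$, with $W_G$ as in \eqref{e:hilbert} and $|g|\le M$. Assume only that the labelled pairs are i.i.d.\ and that $\E(e^{\xi\varepsilon}\mid X)\le e^{\sigma^2\xi^2/2}$ for all real $\xi$. There are $\kappa$ and $C$, depending only on $d,r,M,\sigma$, such that for every admissible tree $\T$ with leaves $\Lambda$,
\begin{equation}\label{e:oracle}
\begin{split}
\Risk(\fz;G,f)\le C\Big\{&\|g-\Pi_\Lambda g\|_2^2+\frac{\log(2n)}n+\frac1n\sum_{I\in\T}\log(2+n\nu_I^2)\\
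&+(nN)^{-\frac1{d+1}}\int|\nabla\Pi_\Lambda g|^{\frac{2d}{d+1}}\Big\},
\end{split}
\end{equation}
where the gradient is taken inside each cube. Consequently
\[
\Risk(\fz;G,f)\le C'\Big\{n^{-\frac{2s}{2s+d}}+(nN)^{-\frac1{d+1}}\Big\}
\]
if $g\in\mathcal H^s$ with $0<s\le r$, and also if $g\in\mathcal B^{s/d}$ with $s>0$ and $s(d-1)\ne d$. The constant $C'$ depends in addition on $s$ and, in the second case, on $|g|_{\mathcal B^{s/d}}$.
\end{teo}

The algorithm uses neither $G$ nor $s$, and the noise condition covers bounded responses. The rate has no logarithmic factor, and the auxiliary assumption $f\in\mathcal A^\gamma$ of \cite{Brutti} is not needed.

\section{Discussion}\label{s:disc}

Theorem \ref{t:main} concerns smoothness of the profile, which is what a warped basis measures. It does not limit the estimation of functions that are smooth in the original coordinates, for which see \cite{GKKW}. It is also a distribution--free statement. The designs supplied by Ramsey's theorem are smooth, but our proof gives no useful bound on their densities, and a particular rule may do better on a restricted family of designs. The Hilbert rule gains nothing from density bounds: for it, \eqref{e:lower} holds with the supremum taken over densities between $1/2$ and $3/2$. To see this, apply Lemma \ref{l:steps} below directly to the coordinates of $H$, with $G$ the law of $H(T)$ and $T$ having distribution function $\Phi$, and conclude as in Section \ref{s:lower}.

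Three matters are not settled here. We do not determine the exact rate over the larger class $\mathcal B^{s/d}$ at the single value $s=d/(d-1)$. The Hilbert rule does not reduce to coordinatewise warping on product designs, and we have not optimized over rules that do. Finally, the running time of the algorithm is a polynomial of high degree, so a fast version remains to be found.

\section{Proofs for Section \ref{s:main}}\label{s:proofs}

The letters $c$ and $C$ denote positive constants with the dependence allowed by the statement being proved.

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:dkw}}

The upper bound in \eqref{e:rate} is Theorem \ref{t:upper} with $r\ge s$. For the lower bound, fix a rule $W$.

First fix any $G$. The conditional law of $X$ given $W_G(X)$ does not involve $g$, and averaging an estimator under this conditional law does not increase its loss. The problem is therefore at least as hard as estimating $g\in\mathcal H^s$ under the uniform design. The minimax risk of that problem is at least $cn^{-2s/(2s+d)}$ \cite[Theorem 3.2]{GKKW}.

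Next, $\mathcal H^s$ contains the profiles $c_0u_1,\dots,c_0u_d$ for some $c_0>0$. Divide the responses by $c_0$ and apply Theorem \ref{t:lower} with $\tau=1/n$. This gives
\[
\mathcal R_{n,N}(W,s)\ge c(nN)^{-1/(d+1)}-C/n .
\]
Since $1/n\le n^{-2s/(2s+d)}$, the two bounds together prove Theorem \ref{t:main}.

For the corollary, apply Theorem \ref{t:lower} with $n=0$ and $\tau=c_1N^{-1/d}$. This is allowed for large $N$ because $d\ge2$. The bound is $(c\,c_1^{1/(d+1)}-c_1)N^{-1/d}$, and the coefficient is positive for small $c_1$. Small $N$ is covered because the minimax risk is nonincreasing in $N$. The probability bound follows from \eqref{e:H} and the inequality $\mathsf P\{\|F_N-F_G\|_\infty>y\}\le2e^{-2Ny^2}$ for the empirical distribution function $F_N$ \cite{Massart}. Integrating it gives the upper bound in expectation. \qed

\subsection{Proof of Theorem \ref{t:lower}}\label{s:lower}

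We may assume that the estimators take values in $[0,1]$. We compare them with estimators for a regression problem on $[0,1]$ with the same $n,N,\sigma$, identifying a design on $[0,1]$ with its distribution function. In that problem, a \emph{rank estimator} is one whose value at $t_0$ depends only on the responses and on the relative order of $t_0$ and the design points $t_1,\dots,t_N$. Let $U$ be uniform on $[0,1]$.

\begin{lem}\label{l:ramsey}
For every $\eta>0$ there are a design $G\in\mathcal G_\infty$, a Borel map $\Psi:[0,1]\to\X$ and rank estimators $\hat\varphi^1,\dots,\hat\varphi^d$ with the following properties. The law of $\Psi(U)$ is within $\eta$ of $G$ in total variation, and for every $k$ and every Borel $f:\X\to[0,1]$,
\[
\Risk(\hat\varphi^k;\mathrm{id},f\circ\Psi)\le\Risk(\fz^k;G,f)+4\eta .
\]
\end{lem}

\begin{lem}\label{l:steps}
Let $\varphi:[0,1]\to[0,1]$ be Borel. Suppose that an estimator $\hat\varphi$ satisfies $\Risk(\hat\varphi;\Phi,\varphi\circ\Phi)\le\rho$ for every distribution function $\Phi$ on $[0,1]$ with density between $1/2$ and $3/2$. Let $\tau\ge1/N$ satisfy $n\tau\le1$, and put $K=1+\rho/\tau$. Then there is a function $\bar\varphi$, constant on each interval of a partition of $[0,1]$ into at most $C\sqrt{NK}$ intervals, such that
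\[
\int_0^1(\varphi-\bar\varphi)^2\le CK\tau .
\]
The constant $C$ depends only on $\sigma$.
\end{lem}

We first deduce the theorem. Let $\rho_0$ be the left side of \eqref{e:lower}, and apply Lemma \ref{l:ramsey} with $\eta<1/4$. Its conclusion holds for all $f$, so we may choose $f=W_G^k$ after $G$ has been fixed. Put $\varphi^k=W_G^k\circ\Psi$.

Applying $\Phi$ to points with distribution function $\Phi$ makes them uniform and preserves their order. Since $\hat\varphi^k$ is a rank estimator,
\[
\Risk(\hat\varphi^k;\Phi,\varphi^k\circ\Phi)=\Risk(\hat\varphi^k;\mathrm{id},\varphi^k)\le\rho_0+4\eta .
\]
Lemma \ref{l:steps} therefore applies to each $\varphi^k$, with $K\tau=\tau+\rho_0+4\eta$.

All $d$ partitions consist of intervals of the same line, so their common refinement has $m\le Cd\sqrt{NK}$ intervals. Thus $W_G(\Psi(U))$ is within mean squared distance $CK\tau$ of a random vector taking at most $m$ values. Centre a cube of volume $1/(4Bm)$ at each value. The probability that $W_G(\Psi(U))$ lies in their union is at most $1/4+\eta\le1/2$. Hence
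\[
CK\tau\ge\tfrac18(4Bm)^{-2/d}\ge c(NK)^{-1/d}.
\]
This rearranges to $K\tau\ge c(\tau/N)^{1/(d+1)}$. Letting $\eta\to0$ proves \eqref{e:lower}. \qed

\subsubsection{Proof of Lemma \ref{l:ramsey}}

Take $\mathbf x=(x_0,\dots,x_N)\in\X^{N+1}$ and $v=(v_0,\dots,v_n)\in[0,1]^{n+1}$. Let $\ell_{\mathbf x}(k,v)$ be the expectation of $(\fz^k(x_0)-v_0)^2$ when the design points are $x_1,\dots,x_N$ and the responses are $v_i+\varepsilon_i$, $1\le i\le n$. These functions take values in $[0,1]$. They are Lipschitz in $v$, uniformly in $\mathbf x$, because shifting a $\mathcal N(0,\sigma^2\mathrm{Id})$ vector by $y$ changes its law by at most $|y|/\sigma$ in total variation. Rounding their values on a fine finite grid of $v$'s gives a Borel colouring of $\X^{N+1}$, with finitely many colours, such that
\begin{equation}\label{e:colour}
\sup_{k,v}|\ell_{\mathbf x}(k,v)-\ell_{\mathbf x'}(k,v)|\le\eta\quad\text{if $\mathbf x$ and $\mathbf x'$ have the same colour.}
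\end{equation}

By Lebesgue's density theorem, almost every $\mathbf x$ is a density point of its own colour class. A typical realization of an i.i.d.\ uniform sequence thus provides distinct interior points $z_1,z_2,\dots$ of $\X$ such that every tuple $(z_{i_0},\dots,z_{i_N})$ with distinct indices is such a density point.

Label each set of $N+1$ indices by the list of colours of its $(N+1)!$ arrangements, indexed by their order patterns. Ramsey's theorem \cite{Ramsey} states that, for any labelling of the $(N+1)$--subsets of $\mathbb N$ with finitely many labels, some infinite set has all its $(N+1)$--subsets labelled alike. After passing to a subsequence, the colour of $(z_{i_0},\dots,z_{i_N})$ therefore depends only on the relative order of the distinct indices $i_0,\dots,i_N$.

Given distinct $t_0,\dots,t_N\in[0,1]$, let $\pi(i)\in\{1,\dots,N+1\}$ be the rank of $t_i$ among them. Define $\hat\varphi^k(t_0)$ by running $\fz^k$ with the design points $z_{\pi(1)},\dots,z_{\pi(N)}$ and the given responses, and evaluating it at $z_{\pi(0)}$. This is a rank estimator.

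Choose $m\ge(N+1)^2/\eta$, and place disjoint cubes of equal size in $\X$, centred at $z_1,\dots,z_m$. By the density property, the cubes can be taken so small that independent uniform points in any $N+1$ distinct cubes have the colour of the tuple of centres with probability at least $1-\eta$. Let $\Psi$ map the uniform law on $[(i-1)/m,i/m)$ to the uniform law on the $i$th cube, for instance by a rescaled Hilbert curve. Let $G_0$ be the law of $\Psi(U)$.

Now let $t_0,\dots,t_N$ be independent and uniform, and put $X_i=\Psi(t_i)$. With probability at least $1-\eta$ these points lie in distinct cubes, whose indices are then ordered as the $t_i$ are. So, with probability at least $1-2\eta$, the tuples $\mathbf X=(X_i)_i$ and $\mathbf X'=(z_{\pi(i)})_i$ have the same colour. With $v_i=f(X_i)$ we have
\[
\Risk(\fz^k;G_0,f)=\E\,\ell_{\mathbf X}(k,v),\qquad \Risk(\hat\varphi^k;\mathrm{id},f\circ\Psi)=\E\,\ell_{\mathbf X'}(k,v).
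\]
By \eqref{e:colour} these differ by at most $3\eta$. Finally choose $G\in\mathcal G_\infty$ within $\eta/(N+1)$ of $G_0$ in total variation. Replacing $G_0$ by $G$ changes the first risk by at most $\eta$, whatever $f$ is. \qed

\subsubsection{Proof of Lemma \ref{l:steps}}

A \emph{displacement} on an interval $I\subseteq[0,1]$ is a Lipschitz function $v$ that vanishes outside the interior of $I$ and satisfies $|v'|\le1/2$ and $N\int(v')^2\le1$. Then $\mathrm{id}+v$ is an increasing bijection of $I$. Put
\[
\Delta(v)=\int_I\big(\varphi(t+v(t))-\varphi(t)\big)^2dt ,
\]
and call $I$ \emph{rough} if $\Delta(v)\ge\tau$ for some displacement on $I$.

The map $\xi\mapsto\Delta(\xi v)$ is continuous on $[-1,1]$. This is clear for continuous $\varphi$, and follows in general because composition with $\mathrm{id}+\xi v$ has norm at most $\sqrt2$ on $L^2$. Hence a rough interval has a displacement with $\Delta(v)=\tau$.

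\medskip\noindent\emph{Step 1: there are few non--overlapping rough intervals.}
Let $I_1,\dots,I_{K_0}$ be rough intervals with disjoint interiors, with displacements $v_k$ satisfying $\Delta(v_k)=\tau$. We use Assouad's method. For $\omega\in\{0,1\}^{K_0}$ put $\Phi_\omega=\mathrm{id}+\sum_k\omega_kv_k$. Let $\mathsf P_\omega$ be the law of the data under design $\Phi_\omega$ and regression function $\varphi\circ\Phi_\omega$. If $\omega_k=1$ and $\omega'$ differs from $\omega$ only at $k$, then
\[
\mathrm{KL}(\mathsf P_\omega,\mathsf P_{\omega'})\le N\int(1+v_k')\log(1+v_k')+\frac{n}{2\sigma^2}\cdot\frac32\,\tau\le1+\sigma^{-2}.
\]
Here we used $(1+y)\log(1+y)\le y+y^2$ and $\int v_k'=0$. The inequality $\int\min(d\mathsf P,d\mathsf P')\ge\frac12e^{-\mathrm{KL}(\mathsf P,\mathsf P')}$ \cite[Lemma 2.6]{Tsy} shows that the two laws have overlap at least $\frac12e^{-1-\sigma^{-2}}$.

The squared $L^2(I_k)$ distances from any function to the two regression functions add up to at least $\tau/2$. All the design densities are at least $1/2$. Averaging over $\omega$ and summing over $k$ gives
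\[
\rho\ge\tfrac1{16}e^{-1-\sigma^{-2}}K_0\tau .
\]
Thus $K_0\le C\rho/\tau$.

\medskip\noindent\emph{Step 2: a partition.}
Starting from $t=0$, find the first point $t'>t$ of the grid $N^{-1}\mathbb Z\cap[0,1]$ for which $[t,t']$ is rough, and start again from $t'$. Stop when there is no such point. Remove the last grid cell from each rough interval found. What remains of it is degenerate or not rough, and so is the final unused interval. By Step 1 we obtain a partition of $[0,1]$ into at most $CK$ intervals with endpoints on the grid, each of which is either a single cell or not rough.

\medskip\noindent\emph{Step 3: approximation on one interval.}
We claim that an interval of this partition, of length $m/N$, can be divided into at most $C\sqrt m$ steps with squared error at most $5\tau$. If $m\le2$, one step suffices because $0\le\varphi\le1$ and $\tau\ge1/N$.

Otherwise the interval is not rough. Rescale it to $[0,m]$, keeping the name $\varphi$. The conditions on a displacement become $|v'|\le1/2$ and $\int(v')^2\le1$. With $\delta(x)=\min(x,m-x)$, take
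\[
v(x)=\tfrac13m^{-1/6}\min\{\delta(x),\delta(x)^{2/3}\}.
\]
Direct integration gives
\[
|v'|\le\tfrac13,\qquad \int_0^m(v')^2\le\tfrac29m^{-1/3}\big(1+\tfrac43m^{1/3}\big)\le1,\qquad\int_1^{m-1}\frac{dx}{v(x)}\le18\sqrt m .
\]
Since the interval is not rough,
\begin{equation}\label{e:notrough}
\int_0^m\big(\varphi(x+\xi v(x))-\varphi(x)\big)^2dx\le N\tau\qquad(|\xi|\le1).
\end{equation}
Put $x_0=1$ and $x_{i+1}=x_i+v(x_i)/2$, stopping as soon as $x_i\ge m-1$. These points stay in $[0,m]$ because $v\le\delta/3$. On each cell $J=[x_i,x_{i+1}]$ we have $|J|\le v\le3|J|$. Thus $\int_Jdx/v\ge1/3$, and there are at most $1+54\sqrt m$ cells.

For $x\in J$, the points $x+\xi v(x)$, $|\xi|\le1$, cover $J$. If $\varphi_J$ is the mean of $\varphi$ on $J$, it follows that
\[
\int_J(\varphi-\varphi_J)^2=\frac1{2|J|}\int_J\!\int_J(\varphi(y)-\varphi(x))^2dy\,dx\le\frac32\int_{-1}^1\!\int_J\big(\varphi(x+\xi v(x))-\varphi(x)\big)^2dx\,d\xi .
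\]
By \eqref{e:notrough} these errors add up to at most $3N\tau$. The two end pieces have total length at most $2\le2N\tau$, and we use one step on each. Scaling back proves the claim.

The total error over the partition of Step 2 is at most $CK\tau$. The values of $m$ add up to $N$, so by the Cauchy--Schwarz inequality the total number of steps is at most $C\sqrt{NK}$. \qed

\subsection{Proof of Proposition \ref{p:fail}}

Fix $b\in C_c^\infty(0,1)$ with $0\le b\le1/2$ and $b=1/2$ on $[1/4,3/4]$. For $\omega\in\{0,1\}^m$ put $b_\omega(t)=\sum_{k=0}^{m-1}\omega_kb(mt-k)$ and
\[
V_\omega(u)=\big(u_1+\iota\delta u_2b_\omega'(u_1),\ \delta(u_2+b_\omega(u_1)),\ u_3,\dots,u_d\big).
\]
Here $\iota=0$ for the Rosenblatt rule, $\iota=1$ for the optimal transport rule, and $\delta>0$ is small in terms of $m$.

For $\iota=0$ this map is triangular and increasing in each diagonal variable. For $\iota=1$ it is the gradient of $\frac12\sum_{i\ne2}u_i^2+\delta(u_2^2/2+u_2b_\omega(u_1))$, whose Hessian is positive definite for small $\delta$. In both cases the image $G_\omega$ of the uniform law belongs to $\mathcal G$, and $W_{G_\omega}=V_\omega^{-1}$. The first coordinate of $V_\omega$ increases with $u_1$ and equals $u_1$ wherever $b_\omega'=0$. It therefore preserves each strip $\{k/m\le x_1\le(k+1)/m\}$ and the middle half of that strip.

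Let $A_k$ be the part of the middle half where $\delta/2\le x_2\le\delta$. For every $\omega$, the density of $G_\omega$ on $A_k$ is $1/\delta$, so $G_\omega(A_k)=1/(4m)$. On $A_k$ we have $W^2_{G_\omega}(x)=x_2/\delta-\omega_k/2$. Give $\omega$ the uniform prior. With probability at least $1-N/m$ no design point falls in the $k$th strip, and then $\omega_k$ is a fair coin given the data. The Bayes risk is thus at least $m\cdot\frac1{4m}\cdot\frac1{16}(1-N/m)$. Let $m\to\infty$. \qed

\subsection{Proof of Theorem \ref{t:upper}}

Put $q=2d/(d+1)\ge1$. Equivalence of norms on polynomials and scaling give, on $Q_I$,
\begin{equation}\label{e:poly}
\|P\|_\infty\le C|I|^{-1/2}\|P\|_I,\quad\|\nabla P\|_\infty\le C|I|^{-1/d}\|P\|_\infty,\quad|I|\,\|\nabla P\|_\infty^q\le C\int_{Q_I}|\nabla P|^q .
\end{equation}
In particular $|\Pi_Ig|\le CM$ on $Q_I$. Inequality \eqref{e:oracle} follows at once from the next two lemmas.

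\begin{lem}\label{l:select}
For $\kappa$ large enough, conditionally on the ranking sample,
\[
\E\|\fz-f\|^2_{L^2(G)}\le4\min_\theta\Big\{\|f_\theta-f\|^2_{L^2(G)}+\frac\kappa n\pen(\theta)\Big\}.
\]
\end{lem}

\begin{lem}\label{l:cand}
For every admissible tree $\T$ there is a candidate $\theta$, depending only on $\T$, $g$, $G$ and the ranking sample, such that $\E\{\|f_\theta-f\|^2_{L^2(G)}+\pen(\theta)/n\}$ is bounded by the right side of \eqref{e:oracle}.
\end{lem}

Before proving them we derive the rates. Let $g\in\mathcal B^{s/d}$, put $\lambda_k=2^kM\sqrt{a/n}$ for $k\in\mathbb Z$, and let $\Lambda_k$ be the set of leaves of $\T_k=\T(g,\lambda_k)$. Since $\nu_I\le M|I|^{1/2}$, the tree $\T_0$ is admissible, and $\T_k$ is empty when $\lambda_k>M$. The layer $\T_k\setminus\T_{k+1}$ has at most $C\lambda_k^{-p}$ nodes, each with $\nu_I<2\lambda_k$. Summing over $k<0$ and over $k\ge0$ respectively gives
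\[
\|g-\Pi_{\Lambda_0}g\|_2^2\le C\lambda_0^{2-p},\qquad\sum_{I\in\T_0}\log(2+n\nu_I^2)\le C\lambda_0^{-p}.
\]
With $\T=\T_0$, the first three terms of \eqref{e:oracle} are therefore at most $Cn^{p/2-1}=Cn^{-2s/(2s+d)}$.

For the last term put $\vartheta=(d-1)/(d+1)=1-q/d$ and $w_k=\Pi_{\Lambda_k}g-\Pi_{\Lambda_{k+1}}g$. When $\lambda_k\le M$, the function $w_k$ is bounded by $CM$, is piecewise polynomial on at most $C\lambda_k^{-p}$ cubes, and has $\|w_k\|_2^2\le C\lambda_k^{2-p}$. Using \eqref{e:poly}, then $q\ge2\vartheta$, and then H\"older's inequality,
\[
\int|\nabla w_k|^q\le C\sum_{I\in\Lambda_k}|I|^\vartheta\|w_k\|_{L^\infty(Q_I)}^q\le C\sum_{I\in\Lambda_k}\|w_k\|_I^{2\vartheta}\le C\lambda_k^{2\vartheta-p}.
\]
Now $\Pi_{\Lambda_0}g=\Pi_{[0,1]}g+\sum_{k\ge0}w_k$, and we apply the triangle inequality in $L^q$.
\begin{itemize}
\item If $s(d-1)>d$, then $p<2\vartheta$ and $\int|\nabla\Pi_{\Lambda_0}g|^q\le C$.
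\item If $s(d-1)<d$, then $p>2\vartheta$ and the integral is at most $Cn^{p/2-\vartheta}$. Since $(nN)^{-1/(d+1)}\le n^{\vartheta-1}$, the last term of \eqref{e:oracle} is at most $Cn^{p/2-1}$.
\end{itemize}
This proves the rate for $\mathcal B^{s/d}$.

If $g\in\mathcal H^s$ with $s\le r$, Taylor's formula gives $\nu_I\le C|I|^{1/2+s/d}$, and so $|g|_{\mathcal B^{s/d}}\le C$. Only the case $s(d-1)=d$ remains. There $s>1$, so $g$ is Lipschitz. Subtracting a constant from $g$ on $Q_I$ and using \eqref{e:poly} gives $|\nabla\Pi_Ig|\le C$ on $Q_I$, and the integral in \eqref{e:oracle} is again bounded. \qed

\subsubsection{Proof of Lemma \ref{l:select}}

We first check that $\sum_\theta e^{-\beta\pen(\theta)}\le1$ for all large $\beta$. Fix the tree and sum over its labels, those at the deepest nodes first. If $\beta\ge\max(D,2)$, the sum over one polynomial and the sum over one pair $(\alpha_t,c_t)$ are bounded respectively by
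\[
e^{-\beta}\sup_{y\in\mathbb R^D}\sum_{z\in\mathbb Z^D}(1+|z-y|^2)^{-D}\le Ce^{-\beta},\qquad
\sup_{y\in\mathbb R}\sum_{\alpha}\sum_{z\in\alpha\mathbb Z}\Big(\frac\alpha{S_t+|z-y|}\Big)^2\le\sum_\alpha\frac{4\alpha}{S_t}\le8 ,
\]
where $\alpha$ runs over the powers of two up to $S_t$. There are at most $4^k$ trees with $\card(\T\cup\Lambda)=k$, and each has fewer than $k$ knots. The total is at most $\sum_{k\ge1}(32Ce^{-\beta})^k$, which is at most $1$ for large $\beta$.

The rest is the usual argument for complexity regularization \cite{Barron}. Put $\delta_\theta=f_\theta-f$ and
\[
Z_{\theta,i}=(Y_i-f_\theta(X_i))^2-(Y_i-f(X_i))^2=\delta_\theta(X_i)^2-2\varepsilon_i\delta_\theta(X_i).
\]
Let $b=\min\{1/(4\sigma^2),1/(2M^2)\}$. Since $|\delta_\theta|\le2M$,
\[
\E(e^{-bZ_{\theta,i}}\mid X_i)\le e^{-b\delta_\theta(X_i)^2/2}\le1-b\,\delta_\theta(X_i)^2/4 .
\]
Taking $\kappa=\beta/b$, we obtain
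\[
\E\sum_\theta\exp\Big\{b\Big[\tfrac n4\|\delta_\theta\|^2_{L^2(G)}-\sum_iZ_{\theta,i}-\kappa\pen(\theta)\Big]\Big\}\le1 .
\]
Keep only the term $\hat\theta$ and apply Jensen's inequality. For every fixed $\theta$, the definition of $\hat\theta$ then gives
\[
\tfrac n4\E\|\delta_{\hat\theta}\|^2_{L^2(G)}\le\E\Big[\sum_iZ_{\hat\theta,i}+\kappa\pen(\hat\theta)\Big]\le n\|\delta_\theta\|^2_{L^2(G)}+\kappa\pen(\theta).
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{l:cand}}

We work with the uniform variable $u=F_G(h(x))$, so that $f=g(H(u))$. The variables $U_i=F_G(h(X_i'))$ are independent and uniform. For $G$--almost every $x$, the rank $R(x)$ equals $\card\{i:U_i\le u\}$, which we denote by $R(u)$. Put $w=\Pi_\Lambda g$. For a node $I$ contained in a leaf of $\T$, let $w_I$ be the polynomial that represents $w$ on $Q_I$, and put
\[
L_I=\sup_{Q_I}|\nabla w_I|,\qquad e_I=L_I^2\,|I|\,(|I|/N)^{1/d}.
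\]

\noindent\emph{Step 1: the tree.}
For $I\in\Lambda$ define $\ell_I^*$ by $L_I^2(\ell_I^*/N)^{1/d}=1/(n\ell_I^*)$, with $\ell_I^*=\infty$ if $L_I=0$. By \eqref{e:poly} and admissibility, $L_I\le Cn^{1/d}$. Since $N\ge n$, this gives $\ell_I^*\ge c/n$. Subdivide $I$ uniformly for as long as the new intervals have length at least $\max(\ell_I^*,1/n)$. This produces at most $1+|I|/\ell_I^*$ intervals, each of length at most $C\ell_I^*$.

We obtain an admissible tree $\T'\supseteq\T$ with leaves $\Lambda'$. As $1/(n\ell_I^*)=L_I^q(nN)^{-1/(d+1)}$, the last inequality in \eqref{e:poly} yields
\begin{equation}\label{e:refine}
\frac{\card\Lambda'}n+\sum_{I\in\Lambda'}e_I\le\frac{\card\Lambda}n+C(nN)^{-\frac1{d+1}}\int|\nabla w|^q .
\end{equation}
From now on, leaves and knots are those of $\T'$.

\medskip\noindent\emph{Step 2: the polynomials and the cuts.}
For $I\in\T'\cup\Lambda'$, let $P_I$ be a lattice polynomial nearest to $\Pi_Iw$. Then $\|P_I-\Pi_Iw\|_I\le\sqrt{D/n}$. For a knot $t$ between the leaves $I$ and $J$, put
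\[
\ell_t=\min(|I|,|J|),\qquad j_t=|w_I(H(t))-w_J(H(t))|\le CM .
\]
Let $\alpha_t$ be the largest power of two not exceeding $\max\{1,\min(\sqrt{N\ell_t},\,N/(nj_t^2))\}$, and let $c_t=\alpha_t\lfloor R(t)/\alpha_t\rfloor$. Since $N\ell_t\ge1$ and $N\ge n$,
\begin{equation}\label{e:alpha}
\alpha_t/N\le\sqrt{\ell_t/N}\le\ell_t,\qquad j_t^2\alpha_t/N\le C/n .
\end{equation}
In particular $\alpha_t\le S_t$, and we have defined a candidate $\theta$. Only its cuts are random.

\medskip\noindent\emph{Step 3: the penalty.}
Put $\bar\nu_I=\nu_I$ for $I\in\T$ and $\bar\nu_I=0$ for $I\in\T'\setminus\T$, and let $\Gamma=\sum_{I\in\T'}\log(2+n\bar\nu_I^2)$. Except at the root, $\|P_I-P_{\mathcal P(I)}\|_I\le\bar\nu_{\mathcal P(I)}+2\sqrt{D/n}$. The first sum in \eqref{e:pen} is therefore at most $C(\log(2n)+\Gamma)$.

Consider a knot $t$. The variable $R(t)-R(t^-)$ is binomial, with mean $N(t-t^-)$ and variance at most $S_t^2$. Also $\alpha_{t^-}\le S_t$, because the leaf starting at $t^-$ lies in $I(t)$. Hence $\E|c_t-c_{t^-}-N(t-t^-)|\le3S_t$. By Jensen's inequality the expected penalty of $t$ is at most $\log(4S_t/\alpha_t)$. Moreover, since $S_t/N\le|I(t)|$,
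\[
S_t/\alpha_t\le2\max\big\{(|I(t)|/\ell_t)^{1/2},\ nj_t^2|I(t)|\big\}.
\]

Let $\mathcal K_t$ be the set of $J\in\T'$ with $t\in J\subseteq I(t)$, and let $k_t=\card\mathcal K_t\ge1$. Then $|I(t)|/\ell_t\le a^{k_t}$. Write the polynomials on the two sides of $t$ as telescoping sums starting from $\Pi_{I(t)}w$. By \eqref{e:poly}, $j_t\le C\sum_{J\in\mathcal K_t}\bar\nu_J|J|^{-1/2}$, so that
\[
nj_t^2|I(t)|\le Ck_t^2a^{k_t}\max_{J\in\mathcal K_t}n\bar\nu_J^2 .
\]
The expected penalty of $t$ is thus at most $C\sum_{J\in\mathcal K_t}\log(2+n\bar\nu_J^2)$. A node $J$ belongs to $\mathcal K_t$ only if $t$ is one of the $a+1$ endpoints of its children. Summing over the knots gives
\begin{equation}\label{e:penbound}
\E\pen(\theta)\le C(\log(2n)+\Gamma)\le C\Big(\log(2n)+\card\Lambda'+\sum_{I\in\T}\log(2+n\nu_I^2)\Big).
\end{equation}

\noindent\emph{Step 4: the approximation error.}
For a knot $t$ let $Z_t=\{u\in[0,t):R(t)-R(u)<\alpha_t\}$, an interval with right endpoint $t$, and put $Z_0=\emptyset$. Identify $0$ with $1$ for a moment. Then $|Z_t|$ is at most the distance from $t$ to the $\alpha_t$th sample point to its left, which has the $\mathrm{Beta}(\alpha_t,N+1-\alpha_t)$ law. Hence
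\begin{equation}\label{e:Z}
\E|Z_t|^\gamma\le C(\alpha_t/N)^\gamma\qquad(1\le\gamma\le3).
\end{equation}

Let $u$ be an interior point of a leaf $I$. Let $J$ be the leaf to which the candidate sends $u$, and let $t$ be the left endpoint of $J$. Since cuts are rounded down, every knot $t'\le u$ has $c_{t'}\le R(u)$, so $J$ is never to the left of $I$. Also $c_t\le R(u)$. Consequently either $J=I$, or $u\in Z_t$.

Truncation does not increase the error, so with $\hat u$ as in \eqref{e:uhat},
\[
|f_\theta-f|\le|(P_J-w_J)(H(\hat u))|+|w_J(H(\hat u))-w_I(H(u))|+|(w_I-g)(H(u))| .
\]
The integral of the square of the third term is $\|g-w\|_2^2$. The square of the first term is at most $C/(n|J|)$ by \eqref{e:poly}. The set sent to $J$ lies in $J\cup Z_t$, whose expected length is at most $C|J|$ by \eqref{e:alpha} and \eqref{e:Z}. The first term therefore contributes at most $C\card\Lambda'/n$. For the second term there are three cases.
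\begin{itemize}
\item \emph{$J=I$.} Then $N|\hat u-u|\le|R(u)-R(t)-N(u-t)|+\alpha_t$, and the right side has second moment at most $4N|I|$. By \eqref{e:H} and Jensen's inequality, the expected contribution of $I$ is at most $Ce_I$.

\item \emph{$J$ is the leaf following $I$.} Then $0\le\hat u-t\le\alpha_t/N$ and $0\le t-u\le|Z_t|$. The second term is at most $CL_J(\alpha_t/N)^{1/d}+j_t+CL_I|Z_t|^{1/d}$. By \eqref{e:Z} and \eqref{e:alpha}, the expected integral of its square over $Z_t$ is at most
\[
C\big[j_t^2\alpha_t/N+(L_I^2+L_J^2)(\alpha_t/N)^{1+2/d}\big]\le C(1/n+e_I+e_J).
\]

\item \emph{$J$ is further to the right.} Then $|Z_t|\ge\ell_t$, and the second term is at most $CM$. The expected length of the set of such $u$ is at most $\E|Z_t|^2/\ell_t\le C/N\le C/n$.
\end{itemize}
Summing over the leaves and knots,
\[
\E\|f_\theta-f\|^2_{L^2(G)}\le C\Big(\|g-w\|_2^2+\frac{\card\Lambda'}n+\sum_{I\in\Lambda'}e_I\Big).
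\]
Together with \eqref{e:refine}, \eqref{e:penbound} and $\card\Lambda=(a-1)\card\T+1$, this proves the lemma. \qed

\end{document}
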